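\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathrm{F}}

\title{Regression-based inference in network experiments:\\
a short proof of the design-based properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network experiment, a weighted regression on exposure indicators gives both the Hájek estimator and a network-robust covariance estimator. Gao and Ding justified this practice under approximate neighborhood interference: the point estimator is asymptotically normal, the covariance estimator has an explicit bias, and truncating the spectrum of the kernel makes that bias non-negative. Their proof rests on the limit theory of $\psi$-dependent arrays. We give a short proof that needs none of this theory. It consists of a covariance bound, a differential inequality for a characteristic function, and a linearization. The central limit theorem holds under a weaker hypothesis than the original one. The covariance expansions need three corrections to their printed hypotheses, and counterexamples show that none can be omitted. We also show that the adjusted covariance estimator is conservative without any condition on the negative part of the kernel.
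\end{abstract}

\noindent\textbf{Keywords:} Exposure mapping, Hájek estimator, interference, network-robust standard error, Stein's method.

\section{Introduction}

When the units of an experiment are linked by a network, the treatment of one can change the outcome of another. Exposure mappings summarize these spillovers, and inverse probability weighting estimates the associated effects \citep{AS}. \citet{Leung} allowed the exposure mapping to be misspecified. He required only that the influence of a treatment fade with network distance, a condition called approximate neighborhood interference (ANI).

\citet{GD} studied weighted least squares (WLS) under ANI. Their main result, Theorems 3.1--3.3 of that paper, has three parts. The WLS coefficient obeys a central limit theorem (CLT). Its heteroskedasticity and autocorrelation consistent (HAC) covariance estimator has an explicit asymptotic bias. That bias becomes positive semi-definite when the kernel matrix is replaced by its positive part. Their proof first verifies $\psi$-dependence, following \citet[Theorem 1]{Leung}. It then imports the CLT and the HAC consistency theorem of \citet{KMS}, which contain most of the probabilistic work. \citet{LWZ} take the same route.

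We prove all three parts directly. The probabilistic tools taken as known are standard moment inequalities, Slutsky's theorem, Lévy's continuity theorem and the Cramér--Wold device. Three choices keep the proof short. First, we replace each outcome by its conditional mean given nearby treatments before any normal approximation, so that distant terms become exactly independent. Second, we treat the second-order term in Stein's method one pair at a time. This removes the fourth-order condition from the CLT. Third, we expand the covariance estimator once, for a general kernel matrix. One variance bound then handles the oracle estimator, the cross terms and the negative part of the kernel. The devices are classical, and Section \ref{sec:lit} gives their sources.

The two covariance theorems are false as printed in some boundary cases, so we prove them with the corrections listed in Section \ref{sec:compare}. The CLT needs no such correction. As a by-product, we prove conservativeness without the condition whose verification \citet[Remark 3.3]{GD} left open.

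\paragraph*{Organization of the paper}
Section \ref{sec:setup} fixes the setting and compares our assumptions with the original ones. Section \ref{sec:hajek} states the results for the Hájek estimator, and Section \ref{sec:cov} adds covariates. Section \ref{sec:ext} records two remaining questions. The counterexamples and the complete proofs are in the appendix.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\succeq$ for the positive semi-definite order. The constant $C$ does not depend on $n$, on the units or on the radii involved, and may change between occurrences. Limits are as $n\to\infty$.

\section{Framework, estimators and assumptions}\label{sec:setup}

\subsection{Setup}

There are $n$ units on a fixed undirected network, with path distance $\ell(i,j)\in\{0,1,\ldots,\infty\}$ and neighborhoods $\N(i,r)=\{j:\ell(i,j)\le r\}$. The treatments $D=(D_1,\ldots,D_n)\in\{0,1\}^n$ are independent, with possibly different distributions. Independence is explicit in \citet{Leung} and is used tacitly by \citet{GD}. The potential outcomes $Y_i(d)$ are fixed, and $Y_i=Y_i(D)$ is observed.

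The exposure $T_i$ is a function of $D$ with values in a fixed set $\mathcal T$ of size $q$. Put
\[
\pi_i(t)=\mathbb P(T_i=t),\qquad \mu_i(t)=\E(Y_i\mid T_i=t),\qquad \mu(t)=n^{-1}\sum_i\mu_i(t).
\]
The estimand is $\mu=(\mu(t):t\in\mathcal T)$.

\subsection{Point and covariance estimators}

Let $z_i=(1(T_i=t):t\in\mathcal T)$ and $w_i=1/\pi_i(T_i)$. The WLS fit of $Y_i$ on $z_i$ with weights $w_i$ has coefficient $\hat\beta$, the Hájek estimator, and residuals $e_i$. Let $\hat G=n^{-1}\sum_iw_iz_iz_i^\top$. For a symmetric $n\times n$ matrix $H$, define the sandwich estimator
\begin{equation}\label{eq:V}
\hat V(H)=n^{-2}\sum_{i,j}H_{ij}\hat U_i\hat U_j^\top,\qquad \hat U_i=\hat G^{-1}w_iz_ie_i .
\end{equation}
For a non-random integer bandwidth $b_n\ge0$, let $K_n$ have entries $1(\ell(i,j)\le b_n)$. Write $K_n=K_n^+-K_n^-$, where $K_n^+$ is obtained by setting the negative eigenvalues to zero. The HAC estimator is $\hat V(K_n)$, and the adjusted HAC estimator is $\hat V(K_n^+)$.

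The population counterparts are
\begin{equation}\label{eq:U}
U_i=w_iz_i\{Y_i-\mu(T_i)\},\qquad \Sigma=\Var\Big(n^{-1/2}\sum_iU_i\Big),\qquad \lambda=\lambda_{\min}(\Sigma).
\end{equation}
Let $U$ and $\hat U$ be the $n\times q$ matrices with rows $U_i^\top$ and $\hat U_i^\top$, and put $M=\E U$ and $\Delta=U-M$. Then $M_{it}=\mu_i(t)-\mu(t)$, so $\bar U=n^{-1}\sum_iU_i$ has mean zero. This is the notation of \citet{GD} for $\hat\beta$, $\Sigma$, $\Delta$ and $M$, without the subscript ``haj''.

\subsection{Main assumptions}

Let $D^{(i,r)}$ agree with $D$ on $\N(i,r)$ and with an independent copy of $D$ elsewhere. Put $\theta_{n,r}=\max_i\E|Y_i(D)-Y_i(D^{(i,r)})|$. Each of the first four assumptions is contained in the assumption with the same number in \citet{GD}.

\begin{assumption}[Local exposure]\label{a1}
For a fixed integer $K\ge0$, each $T_i$ is a function of $D_{\N(i,K)}$.
\end{assumption}
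\begin{assumption}[Overlap]\label{a2}
The $\pi_i(t)$ are bounded away from zero, uniformly in $n$, $i$ and $t$.
\end{assumption}
\begin{assumption}[Bounded outcomes]\label{a3}
The $Y_i(d)$ are bounded, uniformly in $n$, $i$ and $d$.
\end{assumption}
\begin{assumption}[ANI]\label{a4}
$\sup_n\theta_{n,r}\to0$ as $r\to\infty$.
\end{assumption}

We measure dependence at distance $s$ by
\[
\rho(s)=\inf\big(\{1\}\cup\{\theta_{n,r}:K\le r<s/2\}\big),\qquad \rho_{ij}=\rho(\ell(i,j)).
\]
The function $\rho$ is non-increasing, $\rho(0)=1$, and $\rho(\infty)=0$ by Assumption \ref{a4}. Let $M_n(m,k)=n^{-1}\sum_i|\N(i,m)|^k$. For a symmetric matrix $H$, let
\[
\J(H)=\sum_{i,j}h_ih_j\rho_{ij},\qquad\text{where } h_i=\sum_k|H_{ik}|.
\]

\begin{assumption}[Normal approximation]\label{a5}
$\lambda>0$, and there are integers $r_n\ge K$ such that $M_n(2r_n,2)=o(n^{1/2}\lambda^{3/2})$ and $n\theta_{n,r_n}=o(\lambda)$.
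\end{assumption}
\begin{assumption}[Covariance estimation]\label{a6}
(a) $\sum_{i,j}\rho_{ij}^{1-\epsilon}=O(n)$ for some $\epsilon\in(0,1)$. (b) $\J(K_n)=o(n^2)$.
\end{assumption}
\begin{assumption}[Negative part of the kernel]\label{a7}
$\J(K_n^-)=o(n^2)$.
\end{assumption}

\subsection{Relation to the original assumptions}\label{sec:compare}

We refer to Assumptions 5--7 of \citet{GD} as GD5--GD7. They use the coefficient $\tilde\theta_{n,s}$, which equals $1$ for $s\le2\max\{K,1\}$ and $\theta_{n,\lfloor s/2\rfloor}$ otherwise.

GD5 asks for $\epsilon>0$ and $m_n\to\infty$ satisfying three limits. The first concerns a sum over quadruples of units, and we do not use it. The other two are
\[
n^{-1/2}\lambda^{-3/2}M_n(m_n,2)\to0,\qquad n^{3/2}\lambda^{-1/2}\tilde\theta_{n,m_n}^{1-\epsilon}\to0 .
\]
They imply Assumption \ref{a5} with $r_n=\lfloor m_n/2\rfloor$. The limit on the left gives the condition on $M_n(2r_n,2)$, and it forces $n\lambda\to\infty$ because $M_n\ge1$. For large $n$ we have $\theta_{n,r_n}=\tilde\theta_{n,m_n}\le1$, and so
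\[
n\theta_{n,r_n}/\lambda\le(n\lambda)^{-1/2}\cdot n^{3/2}\lambda^{-1/2}\tilde\theta_{n,m_n}^{1-\epsilon}\to0 .
\]

Assumptions \ref{a6}(a), \ref{a6}(b) and \ref{a7} are GD6(a), GD6(d) and GD7(d), with $\rho(s)$ in place of $\tilde\theta_{n,s}$. Parts (b) and (c) of GD6 and GD7 say that $\sum_ih_i=o(n^{3/2})$ and $\sum_ih_i^2=o(n^2)$ for the respective kernels. They follow from the diagonal terms of part (d) and the Cauchy--Schwarz inequality. The printed covariance theorems need three corrections.
\begin{enumerate}
\item[(i)] The index in $\tilde\theta_{n,s}$ is off by one for even $s$, because balls of radius $s/2$ around units at distance $s$ intersect. Our coefficient satisfies $\rho(s)\le\tilde\theta_{n,s}$ for odd $s$ and $\rho(s)\le\tilde\theta_{n,s-1}$ for even $s\ge2$. The shift affects only constants when the conditions are checked from a geometric or polynomial bound on $\theta_{n,r}$.
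\item[(ii)] Consistency of the oracle estimator needs a long enough bandwidth. We ask that $b_n\to\infty$, as in \citet[Section 4]{Leung} and \citet[Proposition 1]{LWZ}.
\item[(iii)] The expansion of the adjusted estimator needs the condition on $K_n$ as well as the one on $K_n^-$. The original statement lists only GD7, although its proof invokes a theorem that assumes GD6.
\end{enumerate}
Appendix \ref{app:examples} shows that none of these corrections can be omitted. Remark \ref{rem:printed} shows that correction (i) loses no case in which the original argument is valid.

\section{Hájek estimator in network experiments}\label{sec:hajek}

\subsection{Asymptotic normality and covariance estimation}

Theorems \ref{t1}--\ref{t3} carry the same numbers as their counterparts in \citet{GD}.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a5}, $\Sigma^{-1/2}\sqrt n(\hat\beta-\mu)$ converges in distribution to $\mathrm N(0,I)$.
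\end{theorem}

By Section \ref{sec:compare}, Theorem \ref{t1} contains the original CLT. It allows $\lambda\to0$ and places no separate restriction on the condition number of $\Sigma$. The next result identifies the bias of the HAC estimator.

\begin{theorem}\label{t2}
Let $\Sigma_*=n^{-1}\Delta^\top K_n\Delta$ and $R=n^{-1}M^\top K_nM$. Under Assumptions \ref{a1}--\ref{a4} and \ref{a6},
\[
n\hat V(K_n)=\Sigma_*+R+\op(1).
\]
If also $b_n\to\infty$, or more generally $\rho(b_n+1)\to0$, then $\Sigma_*=\Sigma+\op(1)$.
\end{theorem}

The last condition covers a correctly specified exposure mapping with $b_n=2K$, since then $\rho(b_n+1)=0$.

\subsection{The adjusted covariance estimator}

The bias $R$ can have negative eigenvalues. Passing to $K_n^+$ removes them.

\begin{theorem}\label{t3}
Let $R^+=n^{-1}M^\top K_n^+M+n^{-1}\Delta^\top K_n^-\Delta\succeq0$. Under Assumptions \ref{a1}--\ref{a4}, \ref{a6} and \ref{a7},
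\[
n\hat V(K_n^+)=\Sigma_*+R^++\op(1).
\]
\end{theorem}

\citet[Remark 3.3]{GD} ask which networks satisfy their condition on $K_n^-$. For conservativeness one does not need to know. The following supplement plays no part in the proofs of Theorems \ref{t1}--\ref{t3}.

\begin{theorem}\label{t4}
Under Assumptions \ref{a1}--\ref{a4} and \ref{a6}, $n\hat V(K_n^+)\succeq\Sigma_*-\op(1)I$. If also $b_n\to\infty$, then $n\hat V(K_n^+)\succeq\Sigma-\op(1)I$.
\end{theorem}

Suppose that Assumptions \ref{a1}--\ref{a6} hold, $b_n\to\infty$ and $\lambda$ is bounded away from zero. By Theorems \ref{t1} and \ref{t4}, the Wald interval for a contrast of $\mu$ based on $\hat V(K_n^+)$ then has at least its nominal coverage in the limit.

\subsection{Discussion of other proof strategies}\label{sec:lit}

Approximation by local conditional means is the standard device of near-epoch dependence; see \citet{JP}. On networks, a similar approximation underlies \citet[Theorem 1]{Leung} and \citet[Proposition 2.3]{KMS}. The latter has the correct separation $2r+1$. Our variance bound also uses the way \citet{KMS} count quadruples through their closest pair. \citet{Chin} applied the method of \citet{Stein} under exact and approximate local interference, and \citet[Appendix B.1]{YLL} use local projections to obtain a CLT in their study of rerandomization.

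Lemma \ref{l:clt} is a bounded case of the third-moment argument of \citet{BKR}, written with the characteristic-function equation of \citet{Tik}. We claim no novelty for it. Our contribution is to show that these elementary steps suffice for the whole result, with only average control of neighborhood sizes.

Other approaches work under different hypotheses. \citet{JWWX} derive martingale CLTs from bounds on the influence of individual coordinates. \citet{PW} obtain variance estimators that are conservative in expectation from a Poincaré inequality. \citet[Proposition D.1]{KR} compute the exact bias of a HAC estimator under finite-range dependence.

\section{Regression-based covariate adjustment}\label{sec:cov}

Let $x_i$ be fixed covariates of fixed dimension with $\sum_ix_i=0$, and let $Q=n^{-1}\sum_ix_ix_i^\top$.

\begin{assumption}[Covariates]\label{a8}
$\max_i\|x_i\|$ and $\|Q^{-1}\|$ are bounded uniformly in $n$.
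\end{assumption}

The bound on $Q^{-1}$ is tacit in \citet{GD}, whose expansions invert $Q$. The fully-interacted fit uses the regressors $c_i=(z_i^\top,(z_i\otimes x_i)^\top)^\top$, and for it we set $\gamma(t)=Q^{-1}n^{-1}\sum_ix_i\mu_i(t)$. The additive fit uses $c_i=(z_i^\top,x_i^\top)^\top$, and for it we set every $\gamma(t)$ equal to the average of these $q$ vectors.

For either fit, let $\hat\beta$ be the coefficient of $z_i$. Let $\hat V(H)$ be the upper-left $q\times q$ block of \eqref{eq:V}, computed with $c_i$ in place of $z_i$ and with the residuals of that fit. Define $\Sigma$, $\lambda$, $M$ and $\Delta$ from
\begin{equation}\label{eq:Ux}
U_i=w_iz_i\{Y_i-x_i^\top\gamma(T_i)-\mu(T_i)\}.
\end{equation}

\begin{theorem}\label{t5}
With these definitions and Assumption \ref{a8} added, Theorems \ref{t1}--\ref{t4} hold for both fits.
\end{theorem}

This gives Theorems 4.1--4.6 of \citet{GD}, with the same corrections to the covariance statements. Their Assumption 8(b), applied at this $\gamma$, is GD5 for the new $\Sigma$.

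\section{Extensions}\label{sec:ext}

The proof uses independent treatments to make disjoint neighborhoods independent, so complete randomization would need a further argument. We also do not know whether the two-sided expansion in Theorem \ref{t3} can fail without Assumption \ref{a7}. Theorem \ref{t4} supplies only the lower bound that inference requires.

\newpage
\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

Appendix \ref{app:examples} gives the counterexamples behind the three corrections. Appendix \ref{app:proofs} proves the theorems and can be read on its own after Sections \ref{sec:setup}--\ref{sec:cov}.

\section{Additional results}\label{app:examples}

The examples use the bandwidth rule of \citet[equation (10)]{GD}. Let $\mathcal L$ be the average path length in the largest component and $\delta$ the average degree. The rule rounds $\max\{\tilde b,2K\}$ to the nearest integer, where $\tilde b=\mathcal L/2$ if $\mathcal L<2\log n/\log\delta$ and $\tilde b=\mathcal L^{1/3}$ otherwise. Throughout, the $T_i=D_i$ are independent Bernoulli variables with mean $p=1/3$, and the subscript $11$ denotes the diagonal entry for exposure $1$. The original Assumptions 1--4 hold in each example.

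Two of the examples share a computation. Suppose that a component of size $O(\sqrt n)$ and diameter at most $b_n$ contains a unit $o$ and $\sqrt n$ other units, called leaves. Suppose also that $\max_i|\N(i,b_n)|=o(n)$. Set $Y_i=D_o$ at the leaves and $Y_i=0$ elsewhere. Then $\mu(1)=p/\sqrt n$ and $\hat\beta(1)=\Op(n^{-1/2})$.

Away from the leaves, the exposure-$1$ entries of $\Delta$, $M$ and $\hat U$ are uniformly $\Op(n^{-1/2})$, so the other components contribute $\op(1)$ to $\Sigma_*$, $R$ and $n\hat V(K_n)$ in position $11$. On the component of $o$, the kernel is identically one. The sums of the three columns over this component, divided by $\sqrt n$, are $D_o-p$, $p$ and $D_o$, up to $\op(1)$. Hence
\begin{equation}\label{eq:fail}
(\Sigma_*)_{11}=(D_o-p)^2+\op(1),\qquad (n\hat V(K_n)-\Sigma_*-R)_{11}=2p(D_o-p)+\op(1).
\end{equation}
The first quantity is not within $\op(1)$ of any non-random sequence, and the second does not vanish.

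\begin{example}[The index]
Let $n=a^4$ and $K=1$. Take a tree whose root $o$ has $a$ children, each with $a$ leaves, and put all other units on a separate path. Then $b_n\asymp n^{1/3}$. Since $\theta_{n,r}=0$ for $r\ge2$, we have $\tilde\theta_{n,s}=0$ for $s\ge4$. The tree has $O(a^3)$ pairs within distance $3$ and neighborhoods of size $O(a^2)$. The path has $O(n)$ such pairs and $b_n$-neighborhoods of size $O(n^{1/3})$. So GD6(a) holds, and the sum in GD6(d) is $O(n^{7/4}+n^{5/3})$. Thus GD6 holds and $b_n\to\infty$, yet both conclusions of Theorem \ref{t2} fail by \eqref{eq:fail}. Deleting the edges of the path while keeping this bandwidth gives $K_n^-=0$. Then GD7 holds too, and the conclusion of Theorem \ref{t3} fails.
\end{example}

\begin{example}[The bandwidth]
Let $K=0$, and let the network consist of $n/3$ disjoint paths on three units. Then $b_n\le1$, and both GD6 and Assumption \ref{a6} hold. On a path with middle unit $m$, set $Y_m=0$ and give both end units the outcome $D_m-p$. The exposure-$1$ entries of $U$ at the two ends have covariance $p(1-p)$, which the kernel omits. By the law of large numbers, $(\Sigma-\Sigma_*)_{11}\to2p(1-p)/3$ in probability.
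\end{example}

\begin{example}[The condition on $K_n$]
Let $K=1$. Take a star with center $o$ and $\sqrt n$ leaves, and leave the other units isolated. The rule gives $b_n=2$, and every larger bandwidth gives the same kernel. This kernel is block diagonal with blocks of ones, so $K_n^-=0$. There are $O(n)$ connected pairs, so GD7 and Assumptions \ref{a6}(a) and \ref{a7} hold. Since $K_n^+=K_n$ and $R^+=R$, the conclusion of Theorem \ref{t3} fails by \eqref{eq:fail}.
\end{example}

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary results}

Assumptions \ref{a1}--\ref{a4} are in force. Call $X=(X_1,\ldots,X_n)^\top$ a \emph{score} if $X_i=f_i(T_i)Y_i+g_i(T_i)$ for non-random functions $f_i$ and $g_i$ bounded uniformly in $i$ and $n$. The columns of $U$, $\Delta$ and $M$ are scores.

For $r\ge K$, let $X_i^{(r)}=\E(X_i\mid D_{\N(i,r)})$. Assumption \ref{a1} gives $X_i-X_i^{(r)}=f_i(T_i)(Y_i-Y_i^{(r)})$, and independence gives $Y_i^{(r)}=\E\{Y_i(D^{(i,r)})\mid D\}$. By Jensen's inequality,
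\begin{equation}\label{eq:local}
|X_i|,\ |X_i^{(r)}|\le C,\qquad \E|X_i-X_i^{(r)}|\le C\theta_{n,r}.
\end{equation}

\begin{lemma}\label{l:cov}
For scores $X$ and $X'$ and a non-random symmetric matrix $H$,
\[
|\Cov(X_i,X_j')|\le C\rho_{ij},\qquad \Var(X^\top HX')\le C\J(H).
\]
\end{lemma}

\begin{proof}
Let each of $F$ and $F'$ be a product of one or two score entries, and let $s$ be the distance between their sets of units. Take $K\le r<s/2$ and replace every factor by its conditional mean at radius $r$. By \eqref{eq:local}, this changes $\Cov(F,F')$ by at most $C\theta_{n,r}$. The new products depend on disjoint sets of treatments and so are independent. As $F$ and $F'$ are also bounded, $|\Cov(F,F')|\le C\rho(s)$.

This proves the first claim, and it gives
\[
|\Cov(X_iX_k',X_jX_l')|\le C(\rho_{ij}+\rho_{il}+\rho_{kj}+\rho_{kl}).
\]
Multiply by $|H_{ik}||H_{jl}|$ and sum over all four indices. By the symmetry of $H$, each of the four terms sums to $\J(H)$.
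\end{proof}

\begin{lemma}\label{l:clt}
Let each $\xi_j$ be a function of $D_{\N(j,r)}$ with $\E\xi_j=0$ and $|\xi_j|\le a$. Let $S=\sum_{j=1}^n\xi_j$, $\sigma^2=\E S^2$ and $\varphi(u)=\E e^{\ii uS}$. Then
\[
|\varphi(u)-e^{-\sigma^2u^2/2}|\le2|u|^3a^3nM_n(2r,2).
\]
\end{lemma}

\begin{proof}
Write $N_j=\N(j,2r)$, $d_j=|N_j|$ and $S_B=\sum_{k\in B}\xi_k$. Since $\xi_j$ is independent of $S-S_{N_j}$, we have $\E(\xi_je^{\ii uS}e^{-\ii uS_{N_j}})=0$. The inequality $|e^{-\ii x}-1+\ii x|\le x^2/2$ then gives
\[
\Big|\E(\xi_je^{\ii uS})-\ii u\sum_{k\in N_j}\E(\xi_j\xi_ke^{\ii uS})\Big|\le\tfrac12u^2a^3d_j^2 .
\]
Similarly, $\xi_j\xi_k$ is independent of $S'=S-S_{N_j\cup N_k}$, so
\[
\big|\E(\xi_j\xi_ke^{\ii uS})-\E(\xi_j\xi_k)\varphi(u)\big|
=\big|\E[\{\xi_j\xi_k-\E(\xi_j\xi_k)\}(e^{\ii uS}-e^{\ii uS'})]\big|
\le2|u|a^3(d_j+d_k).
\]
Now $\varphi'(u)=\ii\sum_j\E(\xi_je^{\ii uS})$. Also $\sum_j\sum_{k\in N_j}\E(\xi_j\xi_k)=\sigma^2$ and $\sum_j\sum_{k\in N_j}(d_j+d_k)=2\sum_jd_j^2$. Summing the two displays therefore yields
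\[
|\varphi'(u)+\sigma^2u\varphi(u)|\le5u^2a^3\sum_jd_j^2=5u^2a^3nM_n(2r,2).
\]
The claim follows from the identity
\[
\varphi(u)-e^{-\sigma^2u^2/2}=\int_0^ue^{-\sigma^2(u^2-v^2)/2}\{\varphi'(v)+\sigma^2v\varphi(v)\}\,dv. \qedhere
\]
\end{proof}

Put $\kappa=n^{-1}\sum_{i,j}\rho_{ij}$ and $\alpha_n=(\kappa/n)^{1/2}$. By Lemma \ref{l:cov}, the average of a score has variance at most $C\alpha_n^2$, so it lies within $\Op(\alpha_n)$ of its mean. The same variance bound gives $\lambda\le C\kappa$.

\begin{lemma}\label{l:lin}
If $\alpha_n\to0$, then $\hat\beta-\mu=\bar U+\Op(\alpha_n^2)$ and $\max_i\|\hat U_i-U_i\|=\Op(\alpha_n)$.
\end{lemma}

\begin{proof}
The entries of $\hat G$ and $\bar U$ are averages of scores, with $\E\hat G=I$ and $\E\bar U=0$. So $\hat G$ is invertible with probability tending to one, $\hat G^{-1}=I+\Op(\alpha_n)$ and $\bar U=\Op(\alpha_n)$. Since $U_i$ and $w_i$ are bounded, both claims follow from
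\[
\hat\beta-\mu=\hat G^{-1}\bar U,\qquad \hat U_i=\hat G^{-1}\{U_i-w_iz_iz_i^\top(\hat\beta-\mu)\}. \qedhere
\]
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:hajek}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{t1}]
Write $r=r_n$. Splitting the pairs at distance $2r$ gives $\kappa\le M_n(2r,1)+n\theta_{n,r}$. The last term is $o(\lambda)$, and hence $o(\kappa)$. Thus $\kappa^2\le4M_n(2r,1)^2\le4M_n(2r,2)$ for large $n$. Using $\lambda\le C\kappa$ and Assumption \ref{a5},
\[
\frac{\kappa}{\sqrt{n\lambda}}\le\frac{C\kappa^2}{n^{1/2}\lambda^{3/2}}\to0,\qquad \alpha_n^2\le\frac{C\kappa^2}{n\lambda}\to0 .
\]
By Lemma \ref{l:lin}, $\Sigma^{-1/2}\sqrt n(\hat\beta-\mu-\bar U)=\Op(\kappa/\sqrt{n\lambda})=\op(1)$. By the Cramér--Wold device, it remains to show that $W=v^\top\Sigma^{-1/2}\sqrt n\,\bar U$ is asymptotically standard normal for each fixed unit vector $v$.

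We have $\E W^2=1$. Because $\|\lambda^{1/2}\Sigma^{-1/2}v\|\le1$, we can write $W=(n\lambda)^{-1/2}\sum_iX_i$ with the centered score $X=\lambda^{1/2}\Delta\Sigma^{-1/2}v$. Let $S=(n\lambda)^{-1/2}\sum_iX_i^{(r)}$. By the Cauchy--Schwarz inequality and \eqref{eq:local},
\[
\E(W-S)^2\le\lambda^{-1}\sum_i\E(X_i-X_i^{(r)})^2\le Cn\theta_{n,r}/\lambda\to0 .
\]
In particular, $\sigma^2=\E S^2\to1$. Lemma \ref{l:clt} with $a=C(n\lambda)^{-1/2}$ gives
\[
|\E e^{\ii uS}-e^{-\sigma^2u^2/2}|\le C|u|^3n^{-1/2}\lambda^{-3/2}M_n(2r,2)\to0 .
\]
So $S$, and with it $W$, converges in distribution to $\mathrm N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
We show that every non-random symmetric $H$ with $\J(H)=o(n^2)$ satisfies
\begin{equation}\label{eq:master}
n\hat V(H)=n^{-1}\Delta^\top H\Delta+n^{-1}M^\top HM+\op(1).
\end{equation}
Assumption \ref{a6}(a) gives $\kappa=O(1)$. By Lemma \ref{l:lin}, $\|\hat U-U\|_\F=\Op(1)$ and $\max_i\|\hat U_i\|=\Op(1)$. Row $i$ of $H\hat U$ has norm at most $h_i\max_j\|\hat U_j\|$, and likewise for $HU$. Since $\sum_ih_i^2\le\J(H)=o(n^2)$,
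\begin{equation}\label{eq:plug}
\|\hat U^\top H\hat U-U^\top HU\|_\F\le\|\hat U-U\|_\F\big(\|H\hat U\|_\F+\|HU\|_\F\big)=\op(n).
\end{equation}
Hence $n\hat V(H)=n^{-1}(\Delta+M)^\top H(\Delta+M)+\op(1)$. Each entry of $n^{-1}\Delta^\top HM$ has mean zero and, by Lemma \ref{l:cov}, variance $o(1)$. This proves \eqref{eq:master}.

The case $H=K_n$ is the expansion in Theorem \ref{t2}. Since $\hat V$ is linear and $K_n^+=K_n+K_n^-$, adding the case $H=K_n^-$ gives Theorem \ref{t3}.

Finally, Lemma \ref{l:cov} shows that each entry of $\Sigma_*$ has variance at most $Cn^{-2}\J(K_n)\to0$, and that
\[
\|\E\Sigma_*-\Sigma\|\le\frac Cn\sum_{\ell(i,j)>b_n}\rho_{ij}\le C\rho(b_n+1)^\epsilon\cdot\frac1n\sum_{i,j}\rho_{ij}^{1-\epsilon}.
\]
The right side vanishes if $\rho(b_n+1)\to0$. By Assumption \ref{a4}, this holds when $b_n\to\infty$.
\end{proof}

\begin{remark}\label{rem:printed}
This proof uses $\rho$ only as a bound on covariances that equals one at distance zero and vanishes at large distances. The original argument relies on the $U_i$ being $\psi$-dependent with coefficients $\tilde\theta_{n,s}$. Whenever that is true, the required covariance bounds hold with $\tilde\theta_{n,s}$. The proof above then works with the printed coefficients, with $\sup_{s>b_n}\tilde\theta_{n,s}$ in place of $\rho(b_n+1)$.
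\end{remark}

\begin{proof}[Proof of Theorem \ref{t4}]
Since $\|K_n^+v\|\le\|K_nv\|$ for every $v$, the bound \eqref{eq:plug} holds for $H=K_n^+$. So it suffices to bound $U^\top K_n^+U$ from below. Let $B=(K_n^+)^{1/2}$, and let $P$ be the orthogonal projection onto the column space of $BM$. Then $P$ is non-random, has rank at most $q$, and satisfies $(I-P)BU=(I-P)B\Delta$. Therefore
\[
U^\top K_n^+U\succeq\Delta^\top B(I-P)B\Delta\succeq\Delta^\top K_n\Delta-\|PB\Delta\|_\F^2\,I .
\]
We show that $\E\|PB\Delta\|_\F^2=o(n)$. For a column $X$ of $\Delta$ with covariance matrix $\Gamma$,
\[
\E\|PBX\|^2\le q\|B\Gamma B\|=q\|\Gamma^{1/2}K_n^+\Gamma^{1/2}\|
\le q\|\Gamma^{1/2}\|\,\|K_n\Gamma^{1/2}\|=q\big(\|\Gamma\|\,\|K_n\Gamma K_n\|\big)^{1/2}.
\]
The squared Frobenius norm of a matrix is at most its largest absolute entry times the sum of its absolute entries. For $\Gamma$, these two quantities are $O(1)$ and $O(n)$, by Lemma \ref{l:cov} and Assumption \ref{a6}(a). For $K_n\Gamma K_n$, they are at most $\sum_{i,j}|\Gamma_{ij}|=O(n)$ and $C\J(K_n)=o(n^2)$. Hence $\|\Gamma\|=O(n^{1/2})$ and $\|K_n\Gamma K_n\|=o(n^{3/2})$, so $\E\|PBX\|^2=o(n)$. Markov's inequality gives the first claim, and Theorem \ref{t2} gives the second.
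\end{proof}

\subsection{Proof of the result in Section \ref{sec:cov}}

\begin{proof}[Proof of Theorem \ref{t5}]
Appendix \ref{app:main} uses four facts about the fit: the columns of $U$ are scores, $\E\bar U=0$, $\hat V(H)=n^{-2}\hat U^\top H\hat U$, and the conclusions of Lemma \ref{l:lin}. The first two are immediate for \eqref{eq:Ux}, because $\gamma$ is bounded and $\sum_ix_i=0$. For the third, let $\hat G=n^{-1}\sum_iw_ic_ic_i^\top$ and take $\hat U_i$ to be the first $q$ coordinates of $\hat G^{-1}w_ic_ie_i$.

For the fourth, note that $G=\E\hat G$ equals $\operatorname{diag}(I,qQ)$ for the additive fit and $\operatorname{diag}(I,I\otimes Q)$ for the fully-interacted fit. So $G^{-1}$ is bounded and its first $q$ rows are $(I,0)$. The vector $\eta=G^{-1}n^{-1}\sum_i\E(w_ic_iY_i)$ stacks $\mu$ and $\gamma$. Put $\zeta_i=w_ic_i(Y_i-c_i^\top\eta)$. Its coordinates form scores, its first $q$ coordinates equal $U_i$, and its average $\bar\zeta$ has mean zero.

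As before, if $\alpha_n\to0$, then $\hat G^{-1}=G^{-1}+\Op(\alpha_n)$ and $\bar\zeta=\Op(\alpha_n)$. The full coefficient vector $\hat\eta$ therefore satisfies $\hat\eta-\eta=\hat G^{-1}\bar\zeta=G^{-1}\bar\zeta+\Op(\alpha_n^2)$. Moreover, uniformly in $i$,
\[
\hat G^{-1}w_ic_ie_i=\hat G^{-1}\{\zeta_i-w_ic_ic_i^\top(\hat\eta-\eta)\}=G^{-1}\zeta_i+\Op(\alpha_n).
\]
The first $q$ coordinates of these two relations are the conclusions of Lemma \ref{l:lin}.
\end{proof}

\end{document}
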